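# Mean-Payoff and Discounted Games with Vertex Weights on Bipartite Tournaments

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a mean-payoff game, two players move a token through a weighted digraph forever. One maximises and the other minimises the long-run average weight. In a discounted game they compete for a discounted sum instead. Parity games are a special case of mean-payoff games: on $n$ vertices, replacing each priority $d$ by the weight $(-n)^d$ preserves the winner [8].

According to recent preprints, mean-payoff games can be solved in polynomial time. The best explicit strongly polynomial bound we know is $O(m+n^{58.70})$ for $m$ arcs. It is due to Comin [2], who builds on work of OpenAI and of Hajiaghayi and Mittal. For integer weights bounded by $W$ there is also the bound $O(mn^2W)$ [3]. For a restricted class of graphs, the aim is therefore a running time close to the size of the input.

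Dittmann, Kreutzer and Tomescu [4] showed that parity games are easy on *joins*. Their classes include all biorientations of complete bipartite graphs, and all *weak tournaments*, in which any two vertices of different players are adjacent. In contrast, Chatterjee, Henzinger, Krinninger and Nanongkai [1] showed that energy games, and hence mean-payoff games, are as hard on complete bipartite graphs as in general.

These two settings differ in the objective. They also differ in that priorities sit on vertices, while weights sit on arcs. The second difference is usually immaterial, because arcs can be subdivided, but subdivision destroys a join. In this paper we ask which difference is responsible: *are quantitative games easy on joins when the weights sit on the vertices?*

We show that they are, provided that the players alternate. The graph is then a *bipartite tournament* whose sides are the two players. For such graphs with arbitrary vertex weights we obtain the following bounds on the number of arithmetic operations.

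- The winner of a mean-payoff game can be found in $O(m+n\log n)$.
- Its value and optimal strategies can be found in $O(n^3\log n)$, and for integer weights also in $O((m+n\log n)\log(nW))$.
- A discounted game can be solved exactly in $O(n^3\log n)$, even if every vertex has its own discount factor. The bound does not depend on these factors.

All three follow from one procedure, which fixes a potential one vertex at a time. Potentials go back to Gurvich, Karzanov and Khachiyan [7]. The procedure resembles the two-player version of Dijkstra's algorithm [9], but that algorithm needs non-negative weights. Here the tournament property takes the place of the sign condition. The strongly polynomial bounds use Megiddo's parametric search [12, 13].

We also prove that alternation matters. On weak tournaments, and on complete bipartite graphs whose sides need not be the players, vertex-weighted mean-payoff games simulate all mean-payoff games with $O(m)$ vertices. Parity games on weak tournaments, on the other hand, can be solved in time $O(n^2\log n)$.

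## 2 Preliminaries

An *arena* is a finite digraph $G=(V,E)$ with a partition $V=V_\circ\cup V_\square$, in which every vertex has a successor. We write $n=|V|$ and $m=|E|$. The opponent of Player $i\in\{\circ,\square\}$ is $\bar i$.

An arena is *alternating* if every arc joins vertices of different players. Following [4], it is a *weak tournament* if for all $u\in V_\circ$ and $v\in V_\square$ at least one of $(u,v)$ and $(v,u)$ is an arc. A *bipartite tournament* is an alternating weak tournament. Note that both arcs may be present.

All input numbers are rational. Arithmetic operations and comparisons have unit cost.

## 3 Mean-Payoff and Discounted Games

### 3.1 Basic Definitions and Results

A *play* is an infinite walk $v_0v_1\ldots$ in which the owner of $v_j$ chooses $v_{j+1}$. A *positional strategy* fixes one successor for each vertex of a player. Player $\circ$ maximises the payoff and Player $\square$ minimises it.

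In a *mean-payoff game* with vertex weights $w$, the payoff is $\liminf_k\frac1k\sum_{j<k}w(v_j)$. Games with arc weights are defined in the same way. Both players have positional strategies that are optimal from every vertex [5, 7].

The payoff that a positional strategy guarantees is the worst mean weight of a simple cycle reachable under it. In particular, the value of every vertex is the mean weight of a simple cycle. We say that $\circ$ *wins* from a vertex if its value is non-negative, and that $\square$ wins otherwise.

In a *discounted game* every vertex also has a factor $\gamma(v)\in(0,1)$, and the payoff is $\sum_j w(v_j)\prod_{l<j}\gamma(v_l)$.

We treat both kinds of games together. A *labelling* assigns to every vertex $v$ an increasing bijection $f_v:\mathbb R\to\mathbb R$. For a *potential* $p:V\to\mathbb R$ we write
$$\hat p(v):=f_v(p(v)).$$
One should think of $p(v)$ as the value on leaving $v$, and of $\hat p(v)$ as the value on entering it.

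For the labelling $f_v(x)=w(v)+\gamma(v)x$, the equations
$$p(u)=\max_{(u,z)\in E}\hat p(z)\quad(u\in V_\circ),\qquad p(v)=\min_{(v,z)\in E}\hat p(z)\quad(v\in V_\square)$$
have a unique solution $p^*$. The value of the discounted game at $v$ is $\hat p^*(v)$, and arcs attaining the extrema form optimal strategies [14].

### 3.2 Certificates

**Definition 3.1 (certificate).** *Let $p$ be a potential. A vertex $u\in V_\circ$ is* stable *if $p(u)\ge\hat p(z)$ for all successors $z$. A vertex $v\in V_\square$ is* stable *if $p(v)\le\hat p(z)$ for all successors $z$. A vertex is* tight *if equality holds for some successor.*

*Given $U\subseteq V$, we call $p$ an* $i$-certificate outside $U$ *if all vertices of $V\setminus U$ are stable and all vertices of $V_i\setminus U$ are tight. If $U=\emptyset$, we simply speak of an $i$-certificate.*

The next two lemmas are standard, and we include their short proofs.

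**Lemma 3.2.** *Let $f_v(x)=x+w(v)-\lambda$. A $\circ$-certificate yields a positional strategy of $\circ$ that guarantees mean payoff at least $\lambda$ from every vertex. A $\square$-certificate yields a positional strategy of $\square$ that guarantees at most $\lambda$.*

*Proof.* Let $\circ$ move along arcs that witness tightness. Every resulting play satisfies $p(v_j)\le p(v_{j+1})+w(v_{j+1})-\lambda$ for all $j$. Summing gives the first claim, and the second is symmetric. □

**Lemma 3.3.** *Let $f_v(x)=w(v)+\gamma(v)x$, and let $p$ agree with $p^*$ on $U$. If $p$ is a $\circ$-certificate outside $U$, then $p\le p^*$. If it is a $\square$-certificate outside $U$, then $p\ge p^*$.*

*Proof.* For the first claim, suppose that $\delta:=\max_v(p(v)-p^*(v))$ is positive. It is attained at some $v\notin U$. If $v\in V_\circ$, let $z$ be a successor witnessing tightness for $p$. Otherwise let $z$ be one witnessing tightness for $p^*$. In both cases $p(v)\le\hat p(z)$ and $p^*(v)\ge\hat p^*(z)$. Hence $\delta\le\gamma(z)(p(z)-p^*(z))\le\gamma(z)\delta$, a contradiction. The second claim is symmetric. □

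## 4 Games on Bipartite Tournaments

We first show that on a bipartite tournament, whatever the labelling, a certificate for one of the players can be found in a single pass. We then apply this to mean-payoff games and to discounted games.

### 4.1 Sweeping a Bipartite Tournament

The algorithm *settles* the vertices one by one, that is, it fixes their potentials for good. For $z\notin U$, the *offer* $o(z)$ is the best value of $\hat p$ among the settled successors of $z$. This is a maximum if $z\in V_\circ$ and a minimum if $z\in V_\square$, where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

A vertex may be settled at a potential that no successor offers yet. We say that a settled vertex $z\notin U$ is *in debt* if $p(z)\ne o(z)$. All vertices in debt will belong to one player, the *debtor*. The key point is that when the other player incurs a debt, the tournament supplies arcs that clear all the old debts.

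The algorithm keeps an upper bound $x$ on the future potentials in $V_\circ$, and a lower bound $y$ on those in $V_\square$. Each unsettled vertex has a *key*, given by the following table.

| | $u\in V_\circ$ | $v\in V_\square$ |
|---|---|---|
| debtor $\circ$ | $f_u(x)$ | $\min\{o(v),\,f_v^{-1}(x)\}$ |
| debtor $\square$ | $\max\{o(u),\,f_u^{-1}(y)\}$ | $f_v(y)$ |

Ties between keys are broken by a fixed order on $V$. The set $U$, on which $p$ is prescribed, will be non-empty only for discounted games.

---

**Algorithm 1:** Compute a certificate on a bipartite tournament.

SWEEP$(U,\ p\restriction_U,\ t)$
$\quad x\leftarrow t$; $\ y\leftarrow-\infty$; $\ i\leftarrow\circ$ (the debtor)
$\quad$ declare the vertices of $U$ settled
$\quad$ settle every $u\in V_\circ\setminus U$ with $o(u)>t$ at $p(u)\leftarrow o(u)$
$\quad$ **while** some vertex is unsettled **do**
$\qquad$ **if** $i=\circ$ **then**
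$\qquad\quad z\leftarrow$ the unsettled vertex of least key; $\ y\leftarrow$ its key
$\qquad$ **else**
$\qquad\quad z\leftarrow$ the unsettled vertex of greatest key; $\ x\leftarrow$ its key
$\qquad$ settle $z$ at $p(z)\leftarrow x$ **if** $z\in V_\circ$, at $p(z)\leftarrow y$ **otherwise**
$\qquad$ **if** $z\in V_{\bar i}$ and $p(z)\neq o(z)$ **then** $i\leftarrow\bar i$
$\quad$ **return** $(p,\bar i)$

---

**Theorem 4.1.** *Let $G$ be a bipartite tournament with a labelling, let $p$ be prescribed on $U\subseteq V$, and let $t\in\mathbb R$. Suppose that Algorithm 1 returns $(p,j)$.*

1. *The potential $p$ is a $j$-certificate outside $U$.*
2. *We have $\hat p(v)\le t$ for all $v\in V_\square\setminus U$. If $j=\circ$, then equality holds for the vertex settled at the first change of debtor, and this vertex lies in $V_\square\setminus U$.*
3. *The algorithm can be implemented with $O(m+n\log n)$ operations, where an evaluation of $f_v$ or $f_v^{-1}$ counts as one operation.*

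*Proof.* We show that the following invariants hold before and after each iteration. Here $u$ ranges over $V_\circ\setminus U$ and $v$ over $V_\square\setminus U$, and we put $f_v(-\infty)=-\infty$.

- **(I1)** Settled vertices satisfy $p(u)\ge x$ and $p(v)\le y$.
- **(I2)** Unsettled vertices satisfy $o(u)\le x$, $f_u(x)\ge y$, $o(v)\ge y$ and $f_v(y)\le x$.
- **(I3)** Settled vertices satisfy $p(u)\ge o(u)$ and $p(v)\le o(v)$.
- **(I4)** Every vertex $z$ in debt belongs to Player $i$. If $i=\circ$, then $p(z)=x$ and $\hat p(z)\le y$. If $i=\square$, then $p(z)=y$ and $\hat p(z)\ge x$.

They hold before the first iteration. Indeed, $y=-\infty$, and the vertices settled so far outside $U$ lie in $V_\circ$, so they make offers only to $V_\square$.

Offers can only improve for the vertex that receives them. So, as long as (I3) holds, a settled vertex that is not in debt never falls into debt.

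Consider an iteration with $i=\circ$. The other case follows by exchanging the players, exchanging $x$ and $y$, and reversing the order. By (I2), every key is at least $y$. Raising $y$ to the least key therefore preserves all four invariants. It remains to settle $z$, and we distinguish two cases.

**Case 1.** $z\in V_\circ$.

Then $p(z)=x\ge o(z)$ and $\hat p(z)=y$, so $z$ satisfies (I1), (I3) and (I4). The predecessors of $z$ lie in $V_\square$ and are offered $y$. This preserves (I2) for the unsettled ones. By (I1), it preserves (I3) for the settled ones.

**Case 2.** $z\in V_\square$.

Then $p(z)=y\le o(z)$ and $\hat p(z)\le x$, so $z$ satisfies (I1) and (I3). The predecessors of $z$ lie in $V_\circ$ and are offered at most $x$. As before, this preserves (I2) and (I3). If $p(z)=o(z)$, then (I4) is preserved as well.

Otherwise $y=f_z^{-1}(x)<o(z)$, and so $\hat p(z)=x$. Let $u$ be a vertex that was in debt. By (I4) we have $\hat p(u)\le y<o(z)$, so $u$ is not a successor of $z$. *Since $G$ is a bipartite tournament, $(u,z)$ is an arc.* Thus $u$ is offered $\hat p(z)=x=p(u)$, and its debt is cleared. Now $z$ is the only vertex in debt, and (I4) holds for the new debtor $\square$.

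When the algorithm stops, all vertices are settled. By (I3), those outside $U$ are stable. By (I4), those among them that do not belong to the debtor are tight. This proves the first statement.

For the second statement, note that $x$ never increases. By (I2), each $v\in V_\square\setminus U$ has $\hat p(v)\le x\le t$ when it is settled. If $j=\circ$, then the debtor has changed at least once. At the first change we still have $x=t$, and Case 2 gives $\hat p(z)=t$.

For the running time, we update the offers along the incoming arcs of each settled vertex, at total cost $O(m)$. While the debtor stays the same, keys change only through improved offers. We keep the keys in a Fibonacci heap [6], so each update has amortised cost $O(1)$ and each extraction $O(\log n)$.

When the debtor changes, we rebuild the heap at cost $O(n)$. Successive changes settle vertices of alternating players, so there are at most $2k+1$ of them, where $k=\min\{|V_\circ|,|V_\square|\}$. Since $nk\le2|V_\circ||V_\square|\le2m$, rebuilding costs $O(m)$ in total. □

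*Example 4.2.* Take the cycle $u_1\to v_1\to u_2\to v_2\to u_1$ with $u_1,u_2\in V_\circ$ and weights $-10,9,-7,5$ in this order. Let $f_z(x)=x+w(z)$, $U=\emptyset$ and $t=0$. The algorithm settles $u_1$ at $0$, in debt, and then $v_2$ at its offer $-10$. Next it settles $v_1$ at $-9$, which clears the debt of $u_1$. Finally it settles $u_2$ at $-2$, which clears the debt of $v_1$. Player $\circ$ is left in debt, and indeed the cycle is negative.

### 4.2 Mean-Payoff Games

We will sometimes run the algorithm with a parameter $\tau\pm\varepsilon$. By this we mean that it computes with expressions $a+b\varepsilon$ and compares them lexicographically. This costs a constant factor, and it reproduces the ordinary run for all sufficiently small real $\varepsilon>0$.

**Theorem 4.3.** *In a mean-payoff game with vertex weights on a bipartite tournament, all vertices have the same value $\lambda^*$.*

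1. *Given $\lambda$, we can decide whether $\lambda^*$ is less than, equal to or greater than $\lambda$ with $O(m+n\log n)$ operations.*
2. *If the weights are integers of absolute value at most $W\ge1$, we can compute $\lambda^*$ and optimal positional strategies for both players with $O((m+n\log n)\log(nW))$ operations.*

*Proof.* Run Algorithm 1 with $U=\emptyset$, $t=0$ and $f_v(x)=x+w(v)-\lambda$. By Theorem 4.1 and Lemma 3.2, either all values are at least $\lambda$ or all are at most $\lambda$. As this holds for every $\lambda$, all values are equal.

Moreover, the algorithm returns $\circ$ whenever $\lambda<\lambda^*$ and $\square$ whenever $\lambda>\lambda^*$. Two runs, at $\lambda-\varepsilon$ and $\lambda+\varepsilon$, therefore give the first statement.

For the second, bisect $[-W-1,W+1]$ until the interval is shorter than $1/n^2$. Keep a $\circ$-certificate for the left endpoint and a $\square$-certificate for the right one. From any vertex, each of the two resulting strategies guarantees a simple-cycle mean that lies in the final interval. Distinct such means differ by at least $1/n^2$, so both strategies guarantee exactly $\lambda^*$. We read off $\lambda^*$ by playing them against each other. □

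*Remark 4.4.* Theorem 4.3 extends to some games with arc weights. Call an arc *greedy* if no arc with the same tail has a better weight for the owner of that tail. Suppose that the arena is alternating and that the greedy arcs alone form a bipartite tournament. The other arcs may be arbitrary.

Let $w(v)$ be the weight of the greedy arcs leaving $v$. Replace $\hat p(z)$ by $\hat p(z)+w(v,z)-w(v)$ wherever it is offered to $v$, and likewise in Definition 3.1. Lemma 3.2 holds as before. An offer along a non-greedy arc only becomes worse for its receiver, which does not harm (I1)–(I3). The clearing of debts in Case 2 goes through with greedy arcs only.

### 4.3 Discounted Games and Strongly Polynomial Bounds

To remove the dependence on $W$, we simulate the algorithm at an unknown value of its parameter, as in [12]. We need two settings:

- $U=\emptyset$, $t=0$ and $f_v(x)=x+w(v)-\tau$;
- $U$ is arbitrary, $t=\tau$ and $f_v(x)=w(v)+\gamma(v)x$.

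In both settings, once the earlier choices of the algorithm are fixed, $x$, $y$ and the potentials settled so far are affine functions of $\tau$ (apart from the initial $y=-\infty$).

**Lemma 4.5.** *In either setting, suppose that Algorithm 1 returns $\circ$ for all $\tau<\tau^*$ and $\square$ for all $\tau>\tau^*$. Then we can compute $\tau^*$, a set $R\subseteq V\setminus U$, and affine functions $a_z$ for $z\in R$, with $O((|R|+1)\,n^2\log n)$ operations. For all $\tau$ in some open interval around $\tau^*$, the returned potential satisfies $p(z)=a_z(\tau)$ for all $z\in R$.*

*Proof.* A *test* at $\tau_0$ consists of runs at $\tau_0-\varepsilon$ and $\tau_0+\varepsilon$. It costs $O(n^2)$ and compares $\tau_0$ with $\tau^*$. We keep an open interval $I\ni\tau^*$, initially $\mathbb R$. A test at a point of $I$ either finds $\tau^*$, in which case we stop, or moves an endpoint of $I$ to that point.

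Suppose we are given $N$ affine functions. With $O(\log N)$ tests and $O(N)$ other operations, we can shrink $I$ until one of them is least throughout $I$, using the pruning step of [13]. Pair up the functions, and test the median of the crossing points that lie in $I$, if there are any. Afterwards at least half of the pairs do not cross in $I$. Discard the larger function of each such pair and repeat. The greatest function is found in the same way.

We now simulate the algorithm for all $\tau\in I$ at once. In the second setting, the initial step compares $\tau$ with at most $n$ constants, which takes $O(\log n)$ tests by binary search.

In each iteration, the extreme key is the least or greatest of $O(n^2)$ affine functions, where an offer contributes one function for each settled successor. We shrink $I$ until one function is extreme throughout $I$. As $I$ is open, any other of these functions that agrees with it somewhere in $I$ is identical to it. Hence the choice of $z$, and whether the debtor changes, are the same for all $\tau\in I$. An iteration thus costs $O(n^2\log n)$.

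The simulation cannot reach the end, because the returned player is not constant on $I$. So some test finds $\tau^*$. Let $R$ consist of the vertices outside $U$ that are settled at that moment, and let the $a_z$ be their potentials. □

**Corollary 4.6.** *The value and optimal positional strategies of a mean-payoff game with vertex weights on a bipartite tournament can be computed with $O(n^3\log n)$ operations.*

*Proof.* Lemma 4.5 in the first setting finds $\lambda^*$. By Lemma 3.2, the run at $\lambda^*-\varepsilon$ gives one strategy of $\circ$ that guarantees $\lambda^*-\varepsilon$ for all small $\varepsilon>0$. This strategy is optimal. The run at $\lambda^*+\varepsilon$ does the same for $\square$. □

In a discounted game the vertices may all have different values, so one search is not enough. However, each search determines the exact value of every vertex that it has settled, and this pays for its cost.

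**Theorem 4.7.** *Consider a discounted game on a bipartite tournament, with vertex weights and arbitrary factors $\gamma(v)\in(0,1)$. All values and optimal positional strategies can be computed with $O(n^3\log n)$ operations.*

*Proof.* We maintain a set $U$ on which $p^*$ is known, starting with $U=\emptyset$. If $V_\square\subseteq U$, then all successors of the remaining vertices lie in $U$, and we finish directly. Otherwise let
$$t^*:=\max\{\hat p^*(v)\mid v\in V_\square\setminus U\}.$$

Consider SWEEP$(U,p^*\restriction_U,t)$, and apply Theorem 4.1 and Lemma 3.3.

- If it returns $\square$, then $\hat p^*(v)\le\hat p(v)\le t$ for all $v\in V_\square\setminus U$. Hence $t^*\le t$.
- If it returns $\circ$, then the vertex $v$ of the first change of debtor satisfies $t=\hat p(v)\le\hat p^*(v)\le t^*$.

So the algorithm returns $\circ$ for $t<t^*$ and $\square$ for $t>t^*$, and Lemma 4.5 provides $t^*$, $R$ and the functions $a_z$.

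Let $z\in R$. By Lemma 3.3, we have $a_z(t)\le p^*(z)$ for $t$ slightly below $t^*$, and $a_z(t)\ge p^*(z)$ for $t$ slightly above $t^*$. Therefore $p^*(z)=a_z(t^*)$.

Since $R$ may be empty, we make one more run, at $t^*-\varepsilon$. Its first change of debtor identifies a vertex $v\in V_\square\setminus U$ with $t^*-\varepsilon\le\hat p^*(v)\le t^*$ for all small $\varepsilon>0$. Therefore $p^*(v)=f_v^{-1}(t^*)$.

We add $R\cup\{v\}$ to $U$ and repeat. A round costs $O((|R|+1)n^2\log n)$ and adds at least $\max\{1,|R|\}$ vertices to $U$. The total cost is $O(n^3\log n)$, and optimal strategies can be read off from $p^*$. □

Every affine function used above arises from $t$ or from an exact value $p^*(z)$ by $O(n)$ applications of the maps $f_v^{\pm1}$. Hence all numbers, in lowest terms, have polynomial length.

## 5 Joins without Alternation

The results of [4] cover two larger classes: weak tournaments, and complete bipartite graphs with arbitrary ownership. On either class, vertex weights can encode arbitrary arc weights.

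**Theorem 5.1.** *Let $G$ be a mean-payoff game with $m$ arcs and integer arc weights of absolute value at most $W\ge1$, and let $s$ be a vertex. With $O(m^2)$ operations we can construct mean-payoff games $T_1$ and $T_2$, with $O(m)$ vertices and integer vertex weights of absolute value $O(m^2W)$, such that:*

1. *$T_1$ is a weak tournament, and $T_2$ is an orientation of a complete bipartite graph;*
2. *the player who wins $G$ from $s$ wins $T_1$ and $T_2$ from every vertex.*

*Proof.* Let Player $i$ win $G$ from $s$. Call a cycle *good* if its weight is non-negative in the case $i=\circ$, and negative in the case $i=\square$. The construction does not depend on $i$.

We first make the winner global by allowing restarts, as in [1] and in Theorem 3.5 of [4]. Subdivide every arc between vertices of the same player by a vertex of the opponent, and give one half the old weight and the other half weight $0$. The game is now alternating and has $N=O(m)$ vertices. From every vertex $v$ add a *restart* arc to $s$, of weight $-NW$ if $v\in V_\circ$ and $NW$ otherwise. Parallel arcs are allowed at this stage.

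Let $\sigma$ be a positional strategy with which $i$ wins from $s$ without restarts. Let $X$ be the set of vertices reachable from $s$ under $\sigma$. Extend $\sigma$ by restarting at all vertices of $i$ outside $X$. No move consistent with this strategy leaves $X$, and every simple cycle consistent with it is good:

- A cycle without a restart contains a vertex of $i$, which must lie in $X$. So the cycle is good by the choice of $\sigma$.
- A cycle with a restart passes through $s$, and so lies in $X$. It contains exactly one restart, which belongs to the opponent. This restart outweighs the at most $N-1$ other arcs.

Subdividing again as above, we obtain an alternating game $G'$ with $m'=O(m)$ arcs and weights bounded by $W'=NW$. In $G'$, Player $i$ has a positional strategy $\sigma'$ under which all cycles are good.

We now move the weights to the vertices. Let $Z_\circ$ and $Z_\square$ be the vertices of the two players in $G'$. Replace each arc $e=(z,z')$ by a path $z\to e\to z'$, where the new vertex $e$ belongs to the owner of $z$. Call these arcs *regular*, and let $A_\circ$ and $A_\square$ be the sets of new vertices. Assign two levels to each vertex as follows.

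| | $Z_\circ$ | $A_\circ$ | $Z_\square$ | $A_\square$ |
|---|---|---|---|---|
| $\mathrm{in}$ | $-1$ | $2$ | $1$ | $-2$ |
| $\mathrm{out}$ | $2$ | $1$ | $-2$ | $-1$ |

Let $H=m'W'+1$. Give each vertex $c$ the weight $H(\mathrm{in}(c)-\mathrm{out}(c))$, and add the weight $w'(e)$ of $e$ in $G'$ if $c$ is a new vertex $e$. A simple cycle $C$ on these vertices then has weight
$$\sum_{e\in C\cap(A_\circ\cup A_\square)}w'(e)\;+\;H\sum_{(c,d)\text{ arc of }C}\bigl(\mathrm{in}(d)-\mathrm{out}(c)\bigr).\tag{1}$$
The first sum has absolute value less than $H$. Regular arcs contribute $0$ to the second sum.

Finally, we add all *extra* arcs of the following types between vertices that are not yet adjacent.

- For $T_1$: $\ Z_\circ\to A_\square$, $\ Z_\square\to A_\circ$, $\ Z_\circ\to Z_\square$, $\ A_\circ\to A_\square$.
- For $T_2$: $\ Z_\circ\to A_\square$, $\ Z_\square\to A_\circ$, $\ A_\circ\to Z_\circ$, $\ A_\square\to Z_\square$.

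Then $T_1$ is a weak tournament. Also, $T_2$ is an orientation of the complete bipartite graph with sides $Z_\circ\cup Z_\square$ and $A_\circ\cup A_\square$. By the table, an extra arc $(c,d)$ has $\mathrm{in}(d)-\mathrm{out}(c)\le-1$ if $c$ belongs to $\circ$, and $\mathrm{in}(d)-\mathrm{out}(c)\ge1$ if $c$ belongs to $\square$.

Let Player $i$ follow $\sigma'$, using regular arcs only, and consider a simple cycle consistent with this strategy. If it has no extra arc, then it corresponds to a good cycle of $G'$ of the same weight. Otherwise all its extra arcs belong to the opponent, and it is good by (1). Hence $i$ wins from every vertex. □

Thus an $O(n^c)$ algorithm for either class, with $c\ge2$, would decide the winner of every mean-payoff game in $O(m^c)$. In particular, extending the first part of Theorem 4.3 to either class would give a quadratic algorithm for the general problem.

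Parity games on weak tournaments meet no such obstacle. The following small refinement improves the $O(n^4)$ bound of [4]. It reduces the problem to games in which every subgame has a single winner. According to [1], Lebedev [11] had already solved parity games on such strongly ergodic graphs in polynomial time.

**Proposition 5.2.** *The winning regions of a parity game on a weak tournament can be computed in time $O(n^2\log n)$.*

*Proof.* For each player $i$, consider the strong components of the subgraph induced by $V_i$. Find those that contain a cycle whose greatest priority favours $i$. This takes time $O(m\log n)$ in total by the emptiness test for parity automata in [10]. Player $i$ wins on these components, so we remove them together with their attractors [4, Lemma 3.2].

Let $Q$ be a subgame of the remaining game in which every vertex has a successor. No player can win $Q$ by staying on their own vertices. So a non-empty winning region of $\circ$ contains a vertex of $\square$, and vice versa. Two such vertices cannot be adjacent, since an arc in either direction would let its owner escape from the opponent's region. Hence one player wins all of $Q$.

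Let the greatest priority of $Q$ favour $i$, and obtain $Q'$ by removing the $i$-attractor of the vertices of that priority. By the proof of Lemma 3.4 in [4], the winner of $Q$ is $i$ if $Q'$ is empty, and is the winner of $Q'$ otherwise. So we remove such attractors until nothing is left, and the player of the last one wins. Each arc is examined a constant number of times. □

## 6 Conclusions

We asked whether parity games are easy on joins because of their objective or because their labels sit on vertices. In Section 4 we saw that for alternating games the position of the labels suffices. On a bipartite tournament, one pass finds a certificate for any labelling by increasing bijections. This decides vertex-weighted mean-payoff games in near-linear time, and it solves discounted games with $O(n^3\log n)$ operations. In Section 5 we saw that without alternation the objective matters, because large weights can cancel along a path while large priorities cannot.

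One class from [4] remains open, namely orientations of complete graphs. Algorithm 1 does not apply to them, because a successor of the same player can make an offer beyond the bounds $x$ and $y$. The reduction of Theorem 5.1 does not apply either, because an arc between two vertices of $A_\circ$ would benefit Player $\circ$ in either direction. We do not know whether vertex-weighted mean-payoff games on these graphs can be decided in near-linear time.

## References

1. K. Chatterjee, M. Henzinger, S. Krinninger, D. Nanongkai. Polynomial-time algorithms for energy games with special weight structures. *Algorithmica* 70, 2014. arXiv:1604.08234.
2. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
3. C. Comin, R. Rizzi. Improved pseudo-polynomial bound for the value problem and optimal strategy synthesis in mean payoff games. *Algorithmica* 77, 2017.
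4. C. Dittmann, S. Kreutzer, A. I. Tomescu. Graph operations on parity games and polynomial-time algorithms. arXiv:1208.1640, 2012.
5. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.
6. M. L. Fredman, R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM* 34, 1987.
7. V. A. Gurvich, A. V. Karzanov, L. G. Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Computational Mathematics and Mathematical Physics* 28, 1988.
8. M. Jurdziński. Deciding the winner in parity games is in UP ∩ co-UP. *Information Processing Letters* 68, 1998.
9. L. Khachiyan, V. Gurvich, J. Zhao. Extending Dijkstra's algorithm to maximize the shortest path by node-wise limited arc interdiction. *CSR*, 2006.
10. V. King, O. Kupferman, M. Y. Vardi. On the complexity of parity word automata. *FoSSaCS*, 2001.
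11. V. N. Lebedev. Effectively solvable classes of cyclical games. *Journal of Computer and Systems Sciences International* 44, 2005.
12. N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4, 1979.
13. N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing* 12, 1983.
14. L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences* 39, 1953.
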